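# How Far the Graves Theorem Can Be Improved: An Exact Solvability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded linear operator between Banach spaces, open with rate $c$. Let $g$ be a map whose norm and Lipschitz constant on the ball of radius $s$ are at most $\omega(s)$ and $\delta(s)$, where $\delta$ is continuous and nondecreasing, $0\le\omega'\le\delta$, and $\omega(s)>0$ for $s>0$. We find the exact radius of the ball that $A+g$ is guaranteed to cover. It is determined by the equation $\omega t'+\delta t=c$. The sufficient condition extends to set-valued maps from complete metric spaces to normed spaces. The main result is an example on $\ell_1$ showing that it cannot be improved. When $\delta<c$, we obtain a necessary and sufficient condition for all such maps $A+g$ to be onto. For constant $\delta>0$ and affine $\omega$, the criterion remains sharp for maps of $L_1$ into itself, and also for polynomial perturbations of operators with complemented kernel. A second example shows that the simpler rule valid in Hilbert space fails for norms arbitrarily close to the Hilbert norm.

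---

The nonlinear open mapping theorem of L. M. Graves [10], published in 1950, comes with an explicit constant. All spaces below are real, $B_s(x)$ is the closed ball of radius $s$ about $x$, and $B_s=B_s(0)$. We call a bounded linear operator $A:X\to Y$ *$c$-covering* if $\operatorname{dist}(0,A^{-1}(y))\le\|y\|/c$ for every $y\in Y$.

**Theorem 1.1.** (Graves [10]). *Let $A:X\to Y$ be a $c$-covering operator between Banach spaces. Let $g:B_\epsilon\to Y$ be Lipschitz with constant $\delta<c$, and let $g(0)=0$. Then $Ax+g(x)=y$ has a solution in $B_\epsilon$ whenever $\|y\|<(c-\delta)\epsilon$.*

Dontchev [7] showed that the iteration behind this theorem works for set-valued maps that are open with linear rate. The domain may be any complete metric space, and the range any linear space with an invariant metric. See also [6] and the survey [13]. For openness *around* a point, the sharpness of such estimates is the subject of the radius theorems of Dontchev, Lewis and Rockafellar [8] and Gfrerer and Kruger [9].

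Theorem 1.1 itself concerns the image of one ball, and it uses $\delta$ for two purposes: to make the iteration converge, and to bound the size of $g$. We separate the two. A *pair of majorants* $(\delta,\omega)$ consists of nonnegative functions on $[0,\infty)$ such that $\delta$ is continuous and nondecreasing, $\omega$ is locally Lipschitz with $0\le\omega'\le\delta$ almost everywhere, and $\omega(s)>0$ for $s>0$. A map $g$ from a metric space $(X,\rho)$ to a normed space *obeys* $(\delta,\omega)$ on $B_\epsilon(x_0)$ if

$$\|g(x)\|\le\omega(s),\qquad \|g(x)-g(x')\|\le\delta(s)\rho(x,x') \tag{1}$$

for all $s\le\epsilon$ and $x,x'\in B_s(x_0)$. When $X$ is normed we take $x_0=0$, and "on $X$" means on every $B_\epsilon$. In that case $\omega(s)=\sup_{B_s}\|g\|$ satisfies $\omega'\le\delta$ automatically.

One might expect $(A+g)(B_\epsilon)$ to contain $B_r$ as soon as

$$\delta(\epsilon)<c\qquad\text{and}\qquad r+\omega(\epsilon)<c\epsilon. \tag{2}$$

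This is true if $A$ is invertible or $X$ is a Hilbert space. Then $A$ has a linear right inverse $S$ with $\|S\|\le1/c$, and $x\mapsto S(y-g(x))$ is a contraction of $B_\epsilon$. It is also true, by Brouwer's theorem, if $Y$ is finite-dimensional; for related results see [4] and [15].

In general Banach spaces, with constant $\delta<c$, the iteration of [6], [7] and [10] gives a solution when

$$\epsilon>\frac rc+\frac{\omega(r/c)}{c-\delta}. \tag{3}$$

We know of no better general estimate in the literature. Theorems of Kantorovich type, such as those in [2], allow $\delta$ to vary but use a single majorant, which corresponds to $\omega'=\delta$.

We show that (2) is insufficient in general and that (3) is not optimal. Throughout, $c>0$, and $r\ge0$ denotes a number with $\omega(r/c)>0$. Put

$$\Theta(r,s)=c\int_{r/c}^{s}\exp\Big(-\int_u^s\frac{\delta(\tau)}{\omega(\tau)}\,d\tau\Big)\frac{du}{\omega(u)}\quad\text{for } s\ge r/c,$$

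and $\Theta(r,s)=0$ for $0\le s<r/c$. On $[r/c,\infty)$, the function $t=\Theta(r,\cdot)$ solves $\omega t'+\delta t=c$ with $t(r/c)=0$. The correct condition is that this function exceed $1$ somewhere on $[0,\epsilon]$. Theorem 1.2 proves sufficiency. Theorem 1.4, the main result, gives an unsolvable equation whenever the function stays below $1$.

**Theorem 1.2.** *Let $X$ be a complete metric space, $Y$ a normed space, $F$ a map from $X$ to subsets of $Y$, and $y_0\in F(x_0)$. Put $U=B_\epsilon(x_0)$ and $V=B_{c\epsilon}(y_0)$. Suppose that $\operatorname{graph}F\cap(U\times V)$ is closed and that*

$$\operatorname{dist}(x,F^{-1}(v'))\le\|v-v'\|/c\quad\text{whenever } x\in U,\ v,v'\in V,\ v\in F(x). \tag{4}$$

*Let $g$ obey a pair of majorants $(\delta,\omega)$ on $U$. If $\Theta(r,s)>1$ for some $s\le\epsilon$, then $B_r(y_0)\subset(g+F)(U)$.*

The hypotheses on $F$ hold for every $\epsilon$ if $F$ is a $c$-covering operator on a Banach space. They hold for small $\epsilon$ if $F$ has locally closed graph and is open with linear rate $c$ around $(x_0,y_0)$, as in [7].

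The proof switches the perturbation on gradually. This device is familiar from continuation methods and from Halpern's iteration [12]. Geometrically it is the radial strategy of the lion in the lion and man problem [14].

**Proof.** Decreasing $\epsilon$, we may assume $\Theta(r,\epsilon)>1$. By continuity there are $b\in(0,c)$ and $\sigma\in(r/b,\epsilon)$ such that the solution of

$$\omega t'+\delta t=b,\qquad t(\sigma)=0,$$

satisfies $t(\epsilon)>1$. Note that $t\ge0$ on $[\sigma,\epsilon]$.

Once $t'\le0$, it remains so. Otherwise there would be $u<u'$ with $t'(u)=0$ and $t'>0$ on $(u,u']$. Then $\delta(u')t(u')\ge\delta(u)t(u)=b$, which contradicts $t'(u')>0$.

Let $s^*<\epsilon$ be the first point where $t=1$. It follows that $t'>0$ on $[\sigma,s^*]$, and in particular $\delta(s^*)<b$. Choose $\epsilon'\in(s^*,\epsilon]$ and $q\in(0,1)$ with $\delta(\epsilon')\le qb$. Choose $n$ so large that $h=(s^*-\sigma)/n$ satisfies $s^*+hq/(1-q)\le\epsilon'$. Set $s_0=0$, $s_1=\sigma$, and

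$$s_{k+1}=s_k+h\quad(1\le k\le n),\qquad s_{k+1}=s_k+q(s_k-s_{k-1})\quad(k>n).$$

Then $s_{n+1}=s^*$ and all $s_k\le\epsilon'$. Let $t_k=t(s_k)$ for $1\le k\le n+1$, and $t_k=1$ afterwards. For every $k\ge1$,

$$(t_{k+1}-t_k)\,\omega(s_k)+t_k\,\delta(s_k)(s_k-s_{k-1})\le b\,(s_{k+1}-s_k). \tag{5}$$

For $k\le n$, monotonicity and $t_1=0$ bound the left side by $\int_{s_k}^{s_{k+1}}(\omega t'+\delta t)$. For $k>n$, the inequality follows from $\delta(s_k)\le qb$.

Fix $y\in B_r(y_0)$ and put $v_0=y_0$. We construct $x_k$ for $k\ge1$ so that, with $v_k=y-t_kg(x_{k-1})$,

$$v_k\in F(x_k),\qquad \|v_k-v_{k-1}\|\le b(s_k-s_{k-1}),\qquad \rho(x_k,x_{k-1})\le s_k-s_{k-1}.$$

For $k=1$ this follows from (4), since $v_1=y$ and $r<b\sigma$. Suppose $x_1,\dots,x_k$ are given. Then $x_{k-1},x_k\in B_{s_k}(x_0)$, and

$$v_k-v_{k+1}=(t_{k+1}-t_k)g(x_k)+t_k\big(g(x_k)-g(x_{k-1})\big).$$

By (1) and (5), $\|v_{k+1}-v_k\|\le b(s_{k+1}-s_k)$. Summing these bounds shows that $v_k,v_{k+1}\in V$. Since $b<c$, condition (4) provides $x_{k+1}$.

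The sequence $x_k$ is Cauchy. If $x\in U$ is its limit, then $v_k\to y-g(x)$, and closedness gives $y-g(x)\in F(x)$. □

When $\omega'=\delta$, the condition $\Theta(r,s)>1$ reads $r+\omega(s)<cs$, which contains Theorem 1.1. For constant $\delta\in(0,c)$, the condition is

$$\int_{r/c}^{\epsilon}\frac{du}{\omega(u)}>\frac1\delta\log\frac c{c-\delta}.$$

For $\omega\equiv\beta$ and for $\omega(s)=\eta s$ it becomes, respectively,

$$\epsilon>\frac rc+\frac\beta\delta\log\frac c{c-\delta}\qquad\text{and}\qquad r<c\,\epsilon\Big(1-\frac\delta c\Big)^{\eta/\delta}. \tag{6}$$

So for bounded perturbations the pole in (3) is replaced by a logarithm.

Unlike [7, Theorem 1.4], this result does not extend to linear spaces with an invariant metric. Let $X=\mathbb R$, and let $Y=\mathbb R$ with the metric $\min\{1,|v-v'|\}$. Take $F(x)=x+2\mathbb Z$ and $g(x)=-1-\delta x$ with $0<\delta<1$. The metric versions of (1) and (4) hold with $c=1$ and $\omega\equiv1$. Yet every solution of $0\in g(x)+F(x)$ has $|x|\ge1/(1-\delta)$, which is the bound in (3).

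We turn to the examples. In them, a point $x$ is a sequence of moves whose sum is $Ax$. The $n$-th move is confined to a subspace $Y_n$, and $g$ responds to it by leaving $Y_n$.

Fix $r$, put $\sigma=r/c$, and extend $\omega$ by $\omega(s)=\omega(0)$ for $s<0$. Define

$$N(s)=1\quad(s\le\sigma),\qquad N(s)=\exp\int_\sigma^s\frac{\delta-\omega'}{\omega}\quad(s\ge\sigma),\qquad \varphi=N\omega.$$

Both functions are nondecreasing and locally Lipschitz. Almost everywhere on $(0,\infty)$ we have $\varphi'\le\delta N$, with equality on $(\sigma,\infty)$. Hence $c\int_\sigma^sN=\varphi(s)\Theta(r,s)$ for $s\ge\sigma$. Put

$$D(r,s)=\omega(s)\big(1-\Theta(r,s)\big)+\max\{r-cs,0\}.$$

This function is continuous in $s$, and it is positive wherever $\Theta(r,s)<1$. Checking the cases $s\le\sigma$ and $s\ge\sigma$ gives

$$r+\varphi(s)-c\int_0^sN=N(s)D(r,s)\qquad(s\ge0). \tag{7}$$

Let $Z_1\subset Z_2\subset\cdots$ be closed subspaces of a Banach space $Z$ with dense union. Put

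$$Y=L_1[0,1]\oplus_1Z,\qquad Y_n=L_1[0,1]\oplus_1Z_n,\qquad e=(1,0)\in Y.$$

Let $X$ be the $\ell_1$-sum of Banach spaces $X_n$, and let $Q_n:X_n\to Y_n$ be $1$-covering operators of norm one. For $x=(x^1,x^2,\dots)\in X$ put

$$Ax=c\sum_nQ_nx^n,\qquad \pi_nx=(x^1,\dots,x^n,0,\dots),\qquad\pi_0=0.$$

**Lemma 1.3.** *The operator $A$ is $c$-covering. Let $x\in X$, $R=\|x\|$ and $s_n=\|\pi_nx\|$. Suppose that $z\in Z$, $\ell\in Z^*$ and $\gamma\ge0$ satisfy*

$$\ell(z)\ge\varphi(R)-\gamma,\qquad \|\ell|_{Z_n}\|\le N(s_{n-1})+\gamma\quad(n\ge1). \tag{8}$$

*Then*

$$(N(R)+\gamma)\,\|Ax-(0,z)-re\|\ge N(R)D(r,R)-\gamma(1+cR).$$

**Proof.** By density, any $y\in Y$ is a sum $\sum y_k$ with $y_k\in Y_{n_k}$, $n_1<n_2<\cdots$, and $\sum\|y_k\|$ arbitrarily close to $\|y\|$. Lifting $y_k/c$ through $Q_{n_k}$ shows that $A$ is $c$-covering.

Consider the functional $L(w,z')=\int_0^1w+\ell(z')$. Since $N\ge1$, its norm on $Y_n$ is at most $N(s_{n-1})+\gamma$. Hence $\|L\|\le N(R)+\gamma$. Since $N$ is nondecreasing,

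$$L(Ax)\le c\sum_n\big(N(s_{n-1})+\gamma\big)(s_n-s_{n-1})\le c\int_0^RN+\gamma cR.$$

On the other hand, $L(re+(0,z))\ge r+\varphi(R)-\gamma$. Subtract and use (7). □

**Theorem 1.4.** *For every pair of majorants $(\delta,\omega)$ and every $c>0$ there exist a separable Banach space $Y$, a $c$-covering operator $A$ from $X=\ell_1$ onto $Y$, a unit vector $e\in Y$, and a map $g:X\to Y$ obeying $(\delta,\omega)$ on $X$, such that*

$$\|Ax+g(x)-re\|\ge D(r,\|x\|) \tag{9}$$

*for all $x\in X$ and all $r\ge0$ with $\omega(r/c)>0$. In particular, if $\Theta(r,s)<1$ for all $s\le\epsilon$, then $re$ is at positive distance from $(A+g)(B_\epsilon)$.*

*If $\delta$ is constant and $\omega$ is affine, one can instead take $X=Y=L_1[0,1]$ with its usual norm.*

**Proof.** *The general case.* View $X=\ell_1$ as the $\ell_1$-sum of copies $X_n$ of $\ell_1$. We use an evaluation map of the kind introduced by Arens and Eells [1]. Let $\mathcal F$ be the set of real functions obeying $(\delta,\omega)$ on $X$, and put

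$$G(x)=(\psi(x))_{\psi\in\mathcal F}\in\ell_\infty(\mathcal F).$$

Then $G$ obeys $(\delta,\omega)$ on $X$. Let $Z_n$ be the closed linear span of $G(\pi_{n-1}X)$, and let $Z$ be the closure of $\bigcup Z_n$. Since $G$ is continuous, $Z$ is separable and contains $G(X)$. Every separable Banach space is isometric to a quotient of $\ell_1$, so the operators $Q_n$ exist. This defines $Y$, $A$ and $e$. Put $g=(0,-G)$. None of these objects depends on $r$.

If $\psi$ is a multiple of a member of $\mathcal F$, the corresponding multiple $\ell$ of a coordinate functional satisfies $\ell\circ G=\psi$. Moreover, for $K>0$,

$$\psi\circ\pi_{n-1}\in K\mathcal F\quad\Longrightarrow\quad\|\ell|_{Z_n}\|\le K. \tag{10}$$

Indeed, on $G(\pi_{n-1}X)$ the functional $\ell$ agrees with $K$ times the coordinate indexed by $\psi\circ\pi_{n-1}/K$.

Now fix $r$ and $x$, with $R$ and $s_n$ as in the lemma. Define

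$$m(x')=\sum_n\min\{\|x^n\|,\|x'^n\|\},\qquad\psi=\varphi\circ m.$$

The function $m\circ\pi_n$ is $1$-Lipschitz and maps $B_s$ into $[0,\min\{s_n,s\}]$. On that interval, $\varphi\le N(s_n)\omega(s)$ and $0\le\varphi'\le N(s_n)\delta(s)$. Therefore $\psi\circ\pi_n\in N(s_n)\mathcal F$. In the same way, $\psi\in N(R)\mathcal F$. Since $\psi(x)=\varphi(R)$, condition (8) holds with $z=G(x)$ and $\gamma=0$. The lemma gives (9).

*The case of $L_1$.* Let $\omega(s)=\beta+\eta s$ with $0\le\eta\le\delta$. Put $\kappa=(\delta-\eta)/2$ and $\lambda=\kappa/\omega$, so that $\lambda$ is nonincreasing on $(0,\infty)$. For a nonnegative sequence $a\in\ell_1$ with partial sums $s_n$ and sum $R$, define $m_0=\beta$ and, for $n\ge1$,

$$p_n=\exp\Big(-\int_{s_{n-1}}^{s_n}\lambda\Big),$$

$$m_n=\omega(s_n)-p_n\omega(s_{n-1})=(\eta+\kappa)\int_{s_{n-1}}^{s_n}\exp\Big(-\int_u^{s_n}\lambda\Big)du.$$

Here $e^{-\infty}=0$. The last equality follows by differentiating $\omega(u)\exp(-\int_u^{s_n}\lambda)$. By induction,

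$$\sum_{j\le n}m_j\prod_{j<i\le n}p_i=\omega(s_n). \tag{11}$$

Give $\Omega=\{0,1,2,\dots\}\times(0,\infty)\times(0,1)^{\mathbb N}$ the product of counting and Lebesgue measures, and put

$$S(a)=\{(j,u,\xi)\in\Omega:\ u\le m_j,\ \ \xi_i\le p_i\text{ for all }i>j\}.$$

One may picture a population in which mass $m_j$ is born at step $j$ and survives each later step $i$ with probability $p_i$. If $a^{(n)}$ is the truncation of $a$ after $n$ terms, then (11) gives $|S(a^{(n)})|=\omega(s_n)$ and

$$|S(a)\,\triangle\,S(a^{(n)})|\le\omega(s_n)\Big(1-\prod_{i>n}p_i\Big)+\sum_{j>n}m_j\longrightarrow0. \tag{12}$$

In particular, $|S(a)|=\omega(R)$.

Let $a'$ be obtained from $a$ by adding $h>0$ to $a_k$. For $n<k$, the numbers $p_n$ and $m_n$ are unchanged. For $n>k$ they do not decrease, because $[s_{n-1},s_n]$ moves to the right and $\lambda$ is nonincreasing. Also $p_k'\le p_k$ and $m_k'\ge m_k$. Thus a point of $S(a)\setminus S(a')$ must have $j<k$ and $p_k'<\xi_k\le p_k$. By (11),

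$$|S(a)\setminus S(a')|\le\omega(s_{k-1})(p_k-p_k')\le\kappa h.$$

The last inequality is trivial if $\omega(s_{k-1})=0$, and otherwise follows from $p_k-p_k'\le\int_{s_k}^{s_k+h}\lambda$. Since $|S(a')|-|S(a)|=\eta h$, we get

$$|S(a)\,\triangle\,S(a')|\le(\eta+2\kappa)h=\delta h.$$

Changing one coordinate at a time and using (12), we conclude that $a\mapsto\mathbf 1_{S(a)}$ is $\delta$-Lipschitz into $Z=L_1(\Omega)$.

Let $Z_n$ consist of the functions that vanish for $j\ge n$ and do not depend on $\xi_n,\xi_{n+1},\dots$. These subspaces increase and have dense union. Take $X_n=Y_n$ and let $Q_n$ be the identity. Then $X$ and $Y$ are separable $L_1$-spaces of nonatomic $\sigma$-finite measures, so both are isometric to $L_1[0,1]$. The map

$$g(x)=(0,-\mathbf 1_{S(a)}),\qquad a_n=\|x^n\|,$$

obeys $(\delta,\omega)$ on $X$.

It remains to find $\ell$ for given $r$ and $x$. Put $q_n=N(s_{n-1})/N(s_n)$. Since $(\log N)'\le2\lambda$, we have

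$$2p_n-1\le p_n^2\le q_n\le1.$$

Hence there is a step function $\chi_n:(0,1)\to[-1,1]$ with integral $q_n$ and with $\chi_n(\xi)=1$ for $\xi\le p_n$. Let $\ell$ be integration against

$$\psi(j,u,\xi)=N(R)\prod_{i>j}\chi_i(\xi_i).$$

Almost everywhere only finitely many factors differ from $1$, because $\sum(1-p_i)<\infty$. On $S(a)$ we have $\psi=N(R)$, so $\ell(\mathbf 1_{S(a)})=\varphi(R)$. For $j<n$, integrating $\psi$ over $\xi_n,\xi_{n+1},\dots$ leaves a function bounded in absolute value by

$$N(R)\prod_{i\ge n}q_i=N(s_{n-1}).$$

Thus (8) holds with $\gamma=0$, and (9) follows. □

The function $\Theta(r,s)$ is strictly decreasing in $r$ wherever it is positive. For each $\epsilon$, Theorems 1.2 and 1.4 therefore leave at most one value of $r$ undecided, and they determine the guaranteed covering radius exactly. In particular, both bounds in (6) are optimal. The worst case among the set-valued maps of Theorem 1.2 already occurs for a linear operator.

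Since one example serves all $r$ and $\epsilon$, the global question is settled as well.

**Corollary 1.5.** *Let $(\delta,\omega)$ be a pair of majorants with $\delta(s)<c$ for all $s$. The following are equivalent:*

(i) *$A+g$ is onto for all Banach spaces $X,Y$, all $c$-covering operators $A:X\to Y$, and all $g:X\to Y$ obeying $(\delta,\omega)$ on $X$;*

(ii) $\displaystyle\int_1^\infty\frac{c-\delta(s)}{\omega(s)}\exp\Big(\int_1^s\frac\delta\omega\Big)ds=\infty.$

**Proof.** Let $\sigma=r/c>0$ and $E(s)=\exp\int_\sigma^s\delta/\omega$. The differential equation for $\Theta$ gives

$$E(s)\big(1-\Theta(r,s)\big)=1-\int_\sigma^s\frac{c-\delta}{\omega}\,E\qquad(s\ge\sigma).$$

If (ii) holds, then for each $r>0$ the right side is eventually negative, and Theorem 1.2 gives (i).

Suppose (ii) fails. For $\sigma\ge1$, the integral on the right is at most the tail from $\sigma$ of the integral in (ii). Hence, for large $r$, we have $\Theta(r,s)<1$ for every $s$. The map of Theorem 1.4 then omits the value $re$. □

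When $\omega'=\delta$, condition (ii) reduces to $\int^\infty(c-\delta)=\infty$. This is the classical condition of Hadamard type; see [11] for results of that kind. A bound on the size of $g$ changes the threshold considerably. For $c=1$, $\omega\equiv1$ and $\delta(s)=1-e^{-\alpha s}$ with $\alpha>0$, the classical condition always fails, whereas (i) holds exactly when $\alpha\le1$. If $X$ is a Hilbert space, (2) gives surjectivity for every $\alpha$.

The constructions above use nonsmooth functions and provide no linear right inverse of $A$. For constant $\delta$ and affine $\omega$, requiring both smoothness and a linear right inverse does not improve the covering radius.

**Theorem 1.6.** *Let $(\delta,\omega)$ be a pair of majorants with $\delta>0$ constant and $\omega$ affine, and let $\Theta(r,\epsilon)<1$. Then there exist separable Banach spaces $X,Y$, a $c$-covering operator $A:X\to Y$ with a bounded linear right inverse, and a continuous polynomial $g:X\to Y$ obeying $(\delta,\omega)$ on $B_\epsilon$, such that some vector of norm $r$ is at positive distance from $(A+g)(B_\epsilon)$.*

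**Proof.** Write $\omega(s)=\beta+\eta s$. Fix a large integer $k$ and a small $\theta>0$, and put $h=\epsilon/k$. On $\mathbb R^{k+1}$ with the maximum norm define

$$\mu(u)=\min_{0\le i\le k}(ih+u_i),\qquad \Psi=\varphi\circ\mu.$$

The function $\mu$ is $1$-Lipschitz and $\mu(u)\le\|u\|$. Hence $0\le\Psi(u)\le N(\mu(u))\omega(\|u\|)$, and $\|\nabla\Psi\|_1\le\delta\,N\circ\mu$ almost everywhere. There is a polynomial $P$ such that, for $\|u\|\le\epsilon$,

$$\begin{aligned}|P(u)-\Psi(u)|&\le\theta,\\ \|\nabla P(u)\|_1&\le(1+\theta)N(\mu(u))\,\delta,\\ |P(u)|&\le(1+\theta)N(\mu(u))\,\omega(\|u\|).\end{aligned} \tag{13}$$

To obtain it, mollify $\Psi$, approximate the result by a polynomial in the $C^1$ norm on the cube, and add a constant so that $P(0)=\Psi(0)$. The first two inequalities hold for fine enough approximations, since $\delta\,N\circ\mu$ is continuous and positive. So does the third, on any fixed set where $\omega(\|u\|)$ is bounded away from zero.

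This leaves a neighborhood of the origin when $\beta=0$. In that case $\sigma>0$, $\eta>0$, $\Psi(0)=0$, and $\Psi$ is $\eta$-Lipschitz for $\|u\|<\sigma$. We can therefore arrange $\|\nabla P\|_1\le(1+\theta)\eta$ for $\|u\|\le\min\{\epsilon,\sigma/2\}$, which gives the third inequality there.

Repeat the first construction in the proof of Theorem 1.4, now letting $\mathcal F$ be the set of continuous real polynomials on $\ell_1$ of degree at most $\deg P$ that obey $(\delta,\omega)$ on $B_\epsilon$. These polynomials are uniformly bounded on $B_\epsilon$ and have bounded degree. Their homogeneous parts are therefore uniformly bounded, and by polarization so are the associated multilinear forms. Thus $G$ and $g=(0,-G)$ are continuous polynomials obeying $(\delta,\omega)$ on $B_\epsilon$. Implication (10) remains valid.

Fix $x\in B_\epsilon$, with $R$ and $s_n$ as in Lemma 1.3. For $0\le i\le k$, let $w_i\in\ell_\infty$ equal the coordinatewise sign of $x$ on the blocks $n$ with $s_n>ih$, and zero on the other blocks. Put $Wx'=(\langle w_i,x'\rangle)_{i=0}^k$, so that $\|W\|\le1$.

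The blocks omitted by $w_i$ carry mass at most $ih$. Hence $\langle w_i,x\rangle\ge R-ih$ for every $i$, and $\mu(Wx)\ge R$. For $i=\lceil s_n/h\rceil$, the functional $w_i$ vanishes on $\pi_n\ell_1$. Hence $\mu(W\pi_nx')\le s_n+h$ for all $x'$. By (13), the polynomial $\psi=P\circ W$ satisfies

$$\psi\in(1+\theta)N(\epsilon)\mathcal F,\qquad\psi\circ\pi_n\in(1+\theta)N(s_n+h)\mathcal F,\qquad\psi(x)\ge\varphi(R)-\theta.$$

Consequently (8) holds with $z=G(x)$ and with a number $\gamma$ that is independent of $x$ and tends to $0$ with $h$ and $\theta$.

Since $\delta$ is constant, $\Theta(r,\cdot)$ is nondecreasing, so $D(r,\cdot)$ has a positive minimum on $[0,\epsilon]$. For small $h$ and $\theta$, Lemma 1.3 gives $d>0$ with $\|Ax+g(x)-re\|\ge d$ on $B_\epsilon$.

Finally, replace the domain by $\ell_1\oplus_1Y$, the operator by $(x,v)\mapsto Ax+\frac d{2\epsilon}v$, and the polynomial by $(x,v)\mapsto g(x)$. The new operator is $c$-covering and has the right inverse $v\mapsto(0,2\epsilon v/d)$. The image of the ball of radius $\epsilon$ stays at distance at least $d/2$ from $re$. □

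Our last example shows that rule (2), valid in Hilbert space, can be destroyed by an arbitrarily small change of norm. We use a theorem of Benyamini and Sternfeld [3]: the closed unit ball of an infinite-dimensional normed space admits a Lipschitz self-map $T$ with $\inf_w\|Tw-w\|>0$.

**Theorem 1.7.** *Let $\delta,\gamma\in(0,1)$, and let $B$ be the unit ball of a separable infinite-dimensional Hilbert space $H$. There exist a renorming $X$ of $H$ whose unit ball $C$ satisfies $(1-\gamma)B\subset C\subset(1+\gamma)B$, a $1$-covering operator $A:X\to\ell_2$, a $\delta$-Lipschitz $C^\infty$ map $g:X\to\ell_2$ with $\|g(x)\|=1$ for all $x$, and a number $\epsilon>1$, such that $A+g$ has no zero in $\epsilon C$.*

**Proof.** Write $|\cdot|$ for Hilbert norms. Fix a unit vector $e\in\ell_2$ and identify $H$ with $\ell_2\oplus_2e^\perp$. By [3], the ball of radius $\gamma$ in $e^\perp$ has a Lipschitz self-map that moves every point by at least some $d>0$. Precompose it with the metric projection onto that ball. Since the projection is nonexpansive, we obtain a Lipschitz map $T:e^\perp\to e^\perp$ with $|Tw|\le\gamma$ and $|Tw-w|\ge d$ for all $w$.

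The map

$$\nu(w)=\frac{e+\delta w/2}{|e+\delta w/2|},\qquad w\in e^\perp,$$

is smooth and $(\delta/2)$-Lipschitz. Let $\chi:\mathbb R\to[-1,1]$ be odd and Lipschitz, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For a unit vector $v=\alpha e+v'$ with $v'\in e^\perp$, put

$$\Lambda(v)=\chi(\alpha)\,T\Big(\frac{2v'}{\delta\alpha}\Big),$$

with $\Lambda(v)=0$ if $\alpha=0$. Then $\Lambda$ is odd and Lipschitz, $|\Lambda|\le\gamma$, and $\Lambda(\nu(w))=Tw$ for $|w|\le1$.

Let $C$ be the closed convex hull of

$$\Gamma=\{(v,\Lambda(v)):|v|=1\}\cup(1-\gamma)B.$$

This set is symmetric and satisfies the stated inclusions. Put $A(u,w)=u$ and $g(u,w)=-\nu(w)$. For the norm with unit ball $C$, the operator $A$ is $1$-covering and $g$ is $\delta$-Lipschitz.

Let $(u,w)=\sum\lambda_i(v_i,w_i)$ be a convex combination of points of $\Gamma$, so that $|w|\le1$. Let $L\ge1/\gamma$ be a Lipschitz constant for $\Lambda$. Then

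$$|w_i-Tw|\le L\,|v_i-\nu(w)|\quad\text{for every }i.$$

For points on the graph of $\Lambda$, this follows from $\Lambda(\nu(w))=Tw$. For points of $(1-\gamma)B$, the left side is at most $1$ and $|v_i-\nu(w)|\ge\gamma$. Since $|v_i|\le1=|\nu(w)|$,

$$d^2\le|w-Tw|^2\le L^2\sum_i\lambda_i|v_i-\nu(w)|^2\le2L^2\big(1-\langle u,\nu(w)\rangle\big)\le2L^2|u-\nu(w)|.$$

By continuity, $|Ax+g(x)|\ge d^2/(2L^2)$ on $C$. As $A+g$ is Lipschitz, it has no zero in $\epsilon C$ when $\epsilon>1$ is close to $1$. □

This example also bears on fixed point theory. A set-valued contraction on a closed bounded convex set $C$ in a Banach space has a fixed point if its values are compact and convex and each of them meets $C$; see Deimling [5, §11]. Weak compactness of the values does not suffice, even in Hilbert space.

**Corollary 1.8.** *For every $\delta\in(0,1)$ there exist a closed bounded convex set $C\subset\ell_2$ and a map $\Phi$ from $\ell_2$ to its weakly compact convex subsets, $\delta$-Lipschitz in the Hausdorff metric, such that every value of $\Phi$ meets $C$ and $\inf_{x\in C}\operatorname{dist}(x,\Phi(x))>0$.*

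**Proof.** In the preceding proof keep the Hilbert norm on $H$, and put

$$\Phi(u,w)=\{\nu(w)\}\times\{w'\in e^\perp:|w'|\le1\}.$$

This map has the same Lipschitz constant as $\nu$. Its value at $(u,w)$ contains the point $(\nu(w),\Lambda(\nu(w)))$ of $C$. For $x=(u,w)\in C$ we have $\operatorname{dist}(x,\Phi(x))\ge|u-\nu(w)|\ge d^2/(2L^2)$. □

Theorem 1.7 shows only that some loss relative to (2) occurs in spaces isomorphic to Hilbert space. We do not know whether the full loss described by Theorem 1.4 can be approached in reflexive spaces.
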